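\documentclass[aps,amsmath,amssymb,onecolumn,pre,showpacs]{revtex4}
\newcommand{\sect}[1]{\setcounter{equation}{0}\section{#1}}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\lnkr}{\ln_{\{\kappa,r\}}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cT}{{\cal T}}

\begin{document}
\title{Universality of the two-parameter logarithms:\\
A limit theorem for trace-form entropies in a large environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-parameter logarithms of generalized statistical mechanics were
obtained by postulating a differential-functional equation. We show that a
large environment produces them without this postulate. Take any trace-form
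entropy whose logarithm is increasing and has its local exponent in a fixed
bounded interval. Evaluate it on a system joined, without correlations, to
an environment of $n$ units, and choose the phase-space cell so that the
ordered states of the system have zero entropy. The units may interact, but
the environment must satisfy a nonlattice condition and have an analytic,
strictly convex thermodynamic limit over that interval of exponents. Then
the effective logarithm of the system lies within any prescribed distance of
the two-parameter family for all but $O(\ln N)$ of the sizes $n\le N$. The
bound is uniform in the initial entropy, and its order is attained. The
effective logarithm converges if and only if the initial one has growth
exponents at zero and at infinity, and these exponents give the limiting
parameters. For a discrete environment with unit cell, where the entropy is
normalized by subtracting a constant, the same bound holds with the Tsallis
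subfamily as attractor.
\end{abstract}
\pacs{02.50.-r, 05.20.-y, 05.90.+m}
\maketitle

\sect{Introduction}\label{sec:intro}

Distributions with power-law tails are met in turbulence, anomalous
transport and high-energy collisions, and many deformations of the
Boltzmann-Gibbs-Shannon entropy have been designed to reproduce them. A
large part of these have the trace form
\begin{equation}
S_\Lambda(p)=-\sum_i p_i\,\Lambda(p_i)\ ,\label{trace}
\end{equation}
with $\Lambda$ a deformed logarithm \cite{Naudts}. Positivity, concavity and
Lesche stability \cite{Lesche} still leave an infinite-dimensional set of
functions $\Lambda$. One would like a reason for preferring a few of them.

Kaniadakis, Lissia and Scarfone \cite{KLS} reduced the choice to two
parameters. Following Ref.~\cite{K02}, they asked that the maximum entropy
distribution be expressed through the inverse of the same function
$\Lambda$. This gives
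\begin{equation}
\frac{d}{dx}\,[x\,\Lambda(x)]=\lambda\,\Lambda(x/\alpha)\ .\label{kls}
\end{equation}
The increasing nonoscillatory solutions with $\Lambda(1)=0$ and
$\Lambda'(1)=1$ are
\begin{equation}
\lnkr(x)=\frac{x^a-x^b}{a-b}\ ,\qquad
a=r+|\kappa|\ge0\ ,\quad b=r-|\kappa|\le0\ ,\label{log}
\end{equation}
with $\ln x$ at $a=b=0$. The associated entropies go back to Mittal and to
Sharma and Taneja \cite{Mittal,ST,BR}, and they include those of Tsallis
\cite{Tsallis}, Abe \cite{Abe} and Kaniadakis \cite{K01}. An additive
constant in Eq.~(\ref{kls}) leads to a three-parameter class \cite{K09}.
Equation (\ref{kls}), however, is suggested by analogy with the classical
theory. Nothing obliges the entropy of a given system to satisfy it, and
Ref.~\cite{KLS} leaves the physical relevance of the family open.

Other selection theorems also impose an exact identity. Enciso and Tempesta
\cite{ET} obtain the Tsallis entropies from composability. Bom and Bessa
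\cite{BB} show that, for unbounded entropies, composability with two uniform
systems of multiplicatively independent sizes is enough. The classification
of Hanel and Thurner \cite{HT} needs no identity, but it assumes that
$\Lambda$ has scaling limits at zero, and it determines an asymptotic class
rather than a function.

Here we impose neither an identity nor a scaling limit on $\Lambda$. Our
starting observation is that Eq.~(\ref{kls}) says exactly that $S_\Lambda$
keeps its form when one thermal oscillator is added to the system. We
therefore ask what happens to an arbitrary $\Lambda$ when $n$ degrees of
freedom, uncorrelated with the system, are added. The result is again an
entropy of the form (\ref{trace}), with an effective logarithm $\Lambda_n$.
The phase-space cell and the unit of entropy are fixed by $\Lambda_n(1)=0$
and $\Lambda_n'(1)=1$. We assume that $\Lambda$ is increasing with bounded
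local exponent, Eq.~(\ref{adm}), and that the environment satisfies
conditions (E1) and (E2) below. We prove the following.

(i) For each $\varepsilon>0$, the logarithm $\Lambda_n$ is within
$\varepsilon$ of a member of the family (\ref{log}), with parameters that
may depend on $n$, for all but at most $C\ln N$ of the sizes $n\le N$. The
constant $C$ is the same for all $\Lambda$ with given bounds on the local
exponent (Theorem~\ref{th:main}). The order $\ln N$ cannot be lowered
(Theorem~\ref{th:sharp}).

(ii) The sequence $\Lambda_n$ converges if and only if
$\ln|\Lambda(x)|/\ln x$ has limits at infinity and at zero. These limits are
then the exponents $a$ and $b$, whatever the environment
(Theorem~\ref{th:dom}).

(iii) One may instead fix the zero of entropy by subtracting a constant. For
cells between $e^{-Rn}$ and $e^{Rn}$, with $R$ fixed, statement (i) then
holds with mixtures of two Tsallis logarithms as the attracting family. For
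a discrete environment with unit cell it holds with the Tsallis logarithms
alone (Theorem~\ref{th:cells}). We prove optimality of the order $\ln N$
only in case (i).

Thus the family (\ref{log}) plays, for this operation, the role that the
stable laws play for sums of random variables. Attraction to the family as a
whole requires no regular tail behavior.

Several ingredients have precedents. Bir\'o \cite{Biro} used repeated
composition to select limiting rules for a scalar quantity. That an exact
fixed point of a convolution is built from at most two exponentials follows
from the theorem of Deny \cite{Deny}. Our local estimates use the tilting
method of Bahadur and Ranga Rao \cite{BRR}, extended to dependent variables
in Ref.~\cite{CS}. The closest dynamical results concern the Burgers
equation, which governs the local exponent when the log-density of the
environment is Gaussian. Mixtures of two Tsallis logarithms are then viscous
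shocks, whose stability is classical \cite{IO}. Gallay and Scheel \cite{GS}
describe bounded entire solutions by probability measures. They show that
the limit set of any bounded solution contains a constant or a shock, and
that it may also contain a merger of shocks. The main new step here is
Lemma~\ref{lem:rec}. It bounds the number of exceptional sizes for general
environments, and it shows that the condition $\Lambda_n(1)=0$ forces the
particular weights in Eq.~(\ref{log}).

The plan of the article is the following. Section~\ref{sec:form} defines the
effective logarithm, and Sec.~\ref{sec:prop} represents it asymptotically as
a mixture of Tsallis logarithms. The limit theorems are proved in
Sec.~\ref{sec:main} and the domains of attraction are found in
Sec.~\ref{sec:dom}. Section~\ref{sec:ex} contains examples, among them the
one that attains the bound. Section~\ref{sec:ent} treats entropies and
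canonical distributions, and Sec.~\ref{sec:concl} concludes.

\sect{Effective entropy formalism}\label{sec:form}

\subsection{Admissible logarithms}

Fix two numbers $\theta_-<0<\theta_+$. For $\Lambda\in C^1(0,\infty)$ with
$\Lambda'>0$ we write
\begin{equation}
L(y)=\Lambda(e^y)\ ,\qquad g=L'\ ,\qquad \phi=\ln g\ .
\end{equation}
The class $\cA$ consists of those $\Lambda$ for which $\Lambda(1)=0$,
$\Lambda'(1)=1$ and
\begin{equation}
\theta_-\,s\le\phi(y+s)-\phi(y)\le\theta_+\,s\qquad
(y\in\mathbb R,\ s\ge0)\ .\label{adm}
\end{equation}
For smooth $\Lambda$ this means that the local exponent
$1+x\Lambda''(x)/\Lambda'(x)$ stays in $[\theta_-,\theta_+]$. For
$\theta_\pm=\pm1$ it means precisely that $\Lambda(x)$ and $-x\Lambda(x)$
are concave, because $(x^2\Lambda')'=x(x\Lambda)''$. We use the distance
\begin{equation}
d(\Lambda,\tilde\Lambda)=\sup_y\,e^{-(\theta_+-\theta_-)|y|}\,
|g(y)-\tilde g(y)|\ .
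\end{equation}
It describes locally uniform convergence of $\Lambda$ and $\Lambda'$. By the
Arzel\`a-Ascoli theorem, $\cA$ is compact.

Let $\ell_\theta(x)=(x^\theta-1)/\theta$, with $\ell_0=\ln$, be the Tsallis
logarithms. Integration of Eq.~(\ref{adm}) gives
\begin{equation}
\ell_{\theta_-}\le\Lambda\le\ell_{\theta_+}\ .\label{sand}
\end{equation}
A probability measure $\pi$ on $[\theta_-,\theta_+]$ defines
$\Lambda^\pi=\int\ell_\theta\,d\pi(\theta)\in\cA$. The function $g$ of
$\Lambda^\pi$ is the Laplace transform of $\pi$, so $\Lambda^\pi$ determines
$\pi$. The logarithm (\ref{log}) corresponds to
\begin{equation}
\pi_{a,b}=\frac{a\,\delta_a-b\,\delta_b}{a-b}\ ,\qquad
\pi_{0,0}=\delta_0\ .\label{pab}
\end{equation}
We shall need three compact subsets $\cT\subset\cK\subset\cT_2$ of $\cA$.
The set $\cT$ consists of the $\ell_\theta$. The set $\cK$ consists of the
logarithms (\ref{log}) with $\theta_-\le b\le0\le a\le\theta_+$. The set
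$\cT_2$ consists of the $\Lambda^\pi$ with $\pi$ carried by at most two
points. For $\theta_\pm=\pm1$, the parameters of $\cK$ fill the closure of
the region $\cal R$ of Ref.~\cite{KLS}. The members of $\cT_2$ with two
atoms of opposite sign are three-parameter logarithms of Ref.~\cite{K09}.

\subsection{Environments}

An environment is a sequence of probability densities $\gamma_n(z)$,
$n\ge1$, each on its own measure space. It is {\it discrete} if these spaces
carry the counting measure. Let $X_n=\ln\gamma_n(z)$, with $z$ distributed
according to $\gamma_n$, and put
\begin{equation}
M_n(\zeta)=\langle e^{\zeta X_n}\rangle
=\int_{\gamma_n>0}\gamma_n^{1+\zeta}\,dz\ ,\qquad K_n=\ln M_n\ .
\end{equation}
All our results assume that the $M_n$ are finite on an open interval
$\Theta\supset[\theta_-,\theta_+]$ and that the following hold.

\medskip
(E1) In a complex neighborhood of $\Theta$, the $M_n$ have no zeros for
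large $n$, and $M_{n+1}/M_n\to e^{\psi}$ uniformly. Here $\psi$ is analytic,
and on $\Theta$ it is real with $\psi''>0$.

(E2) $\sqrt n\,|M_n(\theta+i\xi)|/M_n(\theta)\to0$, uniformly for
$\theta\in\Theta$ and for $\xi$ in compact subsets of
$\mathbb R\setminus\{0\}$.
\medskip

Note that $K_n(0)=\psi(0)=0$. A Gibbs state has
$M_n(\zeta)=Z_n((1+\zeta)\beta)/Z_n(\beta)^{1+\zeta}$. Thus (E1) expresses a
positive specific heat and the absence of phase transitions in a range of
temperatures, while (E2) excludes equally spaced energies. The conditions
hold in the following cases.

(a) Independent copies of a unit whose log-density is not confined to an
arithmetic progression, provided $M_1$ is finite near
$[\theta_-,\theta_+]$. Here $M_n=M_1^n$. A generic unit with finitely many
levels, at least three, qualifies for every choice of $\theta_\pm$.

(b) A bath of $n$ identical classical oscillators at a given temperature, if
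$\theta_->-1$. This is a special case of (a).

(c) The Gibbs state of a homogeneous open chain of $n$ classical rotors with
a continuous nearest-neighbor coupling, if $\theta_->-1$. The transfer
operator has a positive continuous kernel, so its leading eigenvalue is
simple and dominant. Analytic perturbation theory \cite{Kato} gives the
limit in (E1). The kinetic factor $(1+\zeta)^{-n/2}$ of $M_n$ gives
$\psi''>0$ and (E2).

\subsection{The effective logarithm}

Let the system be in the state $p$ and the environment, independently, in
the state $\gamma_n$. If the phase-space cell of the environment has volume
$e^t$, the entropy (\ref{trace}) of the whole is
\begin{equation}
-\sum_i\int p_i\,\gamma_n\,\Lambda(e^t p_i\gamma_n)\,dz
=-\sum_ip_i\,U(n,t+\ln p_i)\ ,\label{joint}
\end{equation}
where
\begin{equation}
U(n,t)=\langle L(t+X_n)\rangle\ ,\qquad
u(n,t)=\partial_tU(n,t)=\langle g(t+X_n)\rangle>0\ .
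\end{equation}
Write $P=(n,t)$. Up to an additive constant and a positive factor,
Eq.~(\ref{joint}) is the trace-form entropy of the logarithm
\begin{equation}
\Lambda_P(x)=\frac{U(n,t+\ln x)-U(n,t)}{u(n,t)}\ .\label{eff}
\end{equation}
Averaging translates of $g$ preserves Eq.~(\ref{adm}), so $\Lambda_P\in\cA$.

The entropy (\ref{joint}) vanishes on the completely ordered states of the
system exactly when $U(n,t)=0$. The function $U(n,\cdot)$ is strictly
increasing, and by Eq.~(\ref{sand}) it has a unique zero $t_n$, with
\begin{equation}
-K_n(\theta_+)/\theta_+\le t_n\le-K_n(\theta_-)/\theta_-\ .\label{tn}
\end{equation}
In particular $|t_n|\le Rn$ with $R$ independent of $\Lambda$. We set
$P_n=(n,t_n)$ and call $\Lambda_n=\Lambda_{P_n}$ the {\it effective
logarithm}.

For one thermal oscillator, $\gamma_1/\max\gamma_1$ is uniformly distributed
on $(0,1)$. Putting $e^t\max\gamma_1=1/\alpha$ we get
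\begin{equation}
U(1,t+\ln x)=\frac1x\int_0^x\Lambda(s/\alpha)\,ds\ .\label{hardy}
\end{equation}
When $\theta_->-1$, Eq.~(\ref{kls}) is equivalent to the statement that this
function equals $\Lambda(x)/\lambda$. Hence Eq.~(\ref{kls}) is the
fixed-point equation $\Lambda_1=\Lambda$.

The members of $\cK$ are in fact fixed by every environment. For $a>b$ one
has $U(n,t)=[M_n(a)e^{at}-M_n(b)e^{bt}]/(a-b)$, and the two terms are equal
at $t_n$, so $\Lambda_n=\lnkr$. The case of $\ln x$ is immediate. Therefore
no closed family smaller than $\cK$ can attract all of $\cA$.

\sect{Properties of the effective logarithms}\label{sec:prop}

In this section all error terms refer to $n\to\infty$. They are uniform in
$\Lambda\in\cA$, in $t$, and in $\theta$ ranging over a compact subset of
$\Theta$. The letters $c$ and $C$ denote positive constants, and $m$ is $0$
or $1$.

\subsection{Local estimates}

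By (E1) and Cauchy's estimates, $K_{n+1}-K_n\to\psi$ and $K_n/n\to\psi$,
with all derivatives, in a complex neighborhood of any compact subinterval
of $\Theta$. Define $f_n$ by
\begin{equation}
\int e^{i\xi y}f_n(y)\,dy=e^{-K_n''(\theta)\xi^2/2}
\left[1+K_n'''(\theta)\,(i\xi)^3/6\right]\ .\label{fn}
\end{equation}
Then $|f_n|\le Cn^{-1/2}$, and on bounded sets
$f_n=[2\pi n\psi''(\theta)]^{-1/2}[1+o(1)]$. Let
$\langle\cdot\rangle_\theta$ denote the mean with the additional weight
$e^{\theta X_{n+m}}/M_{n+m}(\theta)$, and put
$Y_m=X_{n+m}-K_n'(\theta)-m\psi'(\theta)$. The first lemma is the usual
Edgeworth expansion, written with the same $f_n$ for both values of $m$.

\begin{lemma}\label{lem:edge}
For every continuous function $F$ of finite total variation ${\rm Var}\,F$,
\begin{equation}
\langle F(Y_m)\rangle_\theta=\int F f_n\,dy+o(n^{-1/2})\,{\rm Var}\,F\ .
\end{equation}
\end{lemma}

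\pf Let $D(\xi)$ be the difference between the characteristic function of
$Y_m$ and the function (\ref{fn}). By Esseen's inequality
(Ref.~\cite{Petrov}, Chap.~V), for every $T>0$ the corresponding
distribution functions differ by at most
\begin{equation}
C\int_{-T}^T|D(\xi)|\,\frac{d\xi}{|\xi|}+\frac CT\,\sup|f_n|\ ,\label{esseen}
\end{equation}
with $C$ an absolute constant. For $|\xi|\le\xi_0$, with $\xi_0$ small and
fixed, the logarithm of the characteristic function is
$-K_n''\xi^2/2+K_n'''(i\xi)^3/6+O(n\xi^4+\xi^2)+o(1)\,\xi$. Therefore
\[
|D(\xi)|\le Ce^{-cn\xi^2}\left[n\xi^4+n^2\xi^6+\xi^2+o(1)\,|\xi|\right]\ ,
\]
and this range contributes $o(n^{-1/2})$ to Eq.~(\ref{esseen}). So does the
range $\xi_0\le|\xi|\le T$, by (E2). Since $T$ is arbitrary, the
distribution functions differ by $o(n^{-1/2})$. An integration by parts ends
the proof. \epf

We now cut $g$ into pieces of unit width. For each {\it site}
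$j\in\mathbb Z$ put
\begin{equation}
g_j(y)=g(y)\max\{1-|y-j|,0\}\ ,\qquad
G_j^+(y)=\int_{-\infty}^yg_j\ ,\qquad G_j^-(y)=-\int_y^\infty g_j\ ,
\end{equation}
and
\begin{equation}
w_j(P)=\langle g_j(t+X_n)\rangle\ ,\qquad
H_j^\pm(P)=\langle G_j^\pm(t+X_n)\rangle\ .
\end{equation}
Thus $u=\sum_jw_j$ and $\partial_tH_j^\pm=w_j$, while $H_j^+-H_j^-$ does not
depend on $P$. The {\it index} $\theta_j(P)$ of a site is defined by
\begin{equation}
\psi'(\theta_j(P))=(j-t)/n\ ,
\end{equation}
whenever this equation has a solution in $\Theta$.

\begin{lemma}\label{lem:loc}
Let $\theta=\theta_j(P)$ and $P'=(n+m,t+s)$, with $s$ in a bounded set, and
fix $\delta>0$. Then
\begin{eqnarray}
&&\ln w_j(P)=\phi(j)+n\,[\psi(\theta)-\theta\psi'(\theta)]+o(n)\ ,
\label{la}\\
&&w_j(P')=w_j(P)\left[e^{\theta s+m\psi(\theta)}+o(1)\right]\ ,\label{lb}\\
&&H_j^\pm(P)=w_j(P)\,[1/\theta+o(1)]\qquad\mbox{if }\pm\theta\ge\delta\ ,
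\label{lc}\\
&&H_j^\pm(P')-H_j^\pm(P)=w_j(P)
\left[\frac{e^{\theta s+m\psi(\theta)}-1}{\theta}+o(1)\right]\ .\label{ld}
\end{eqnarray}
The last estimate is uniform also near $\theta=0$, where the fraction takes
the value $s+m\psi'(0)$.
\end{lemma}

\pf Let $\vartheta$ solve $K_n'(\vartheta)=j-t$, so that
$\vartheta=\theta+o(1)$. Let $Q$ be $g_j$, or $G_j^+$ if $\vartheta\ge0$, or
$G_j^-$ if $\vartheta\le0$. By Eq.~(\ref{adm}), the functions
$F_Q(y)=Q(j+y)\,e^{-\vartheta y}/g(j)$ have uniformly bounded variation.
Lemma~\ref{lem:edge}, applied at $\vartheta$, gives
\begin{equation}
\langle Q(t+s+X_{n+m})\rangle=A\,B\left[\int
F_Q\big(y+s+m\psi'(\vartheta)\big)f_n(y)\,dy+o(n^{-1/2})\right]\ ,
\label{master}
\end{equation}
where
\[
A=g(j)\,M_n(\vartheta)\,e^{-\vartheta(j-t)}\ ,\qquad
B=e^{\vartheta s}\,\frac{M_{n+m}(\vartheta)}{M_n(\vartheta)}
=e^{\theta s+m\psi(\theta)}+o(1)\ .
\]
For $Q=g_j$, the function $F_Q$ is supported in $[-1,1]$ and its integral
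lies between two positive constants. This proves Eqs.~(\ref{la}) and
(\ref{lb}), and shows that $w_j(P)$ is of order $An^{-1/2}$.

For $Q=G_j^\pm$ and $\vartheta\ne0$ we have
$|F_Q(y)|\le Ce^{-|\vartheta y|}$ and
$\int F_Q=\vartheta^{-1}\int F_{g_j}$. This proves Eq.~(\ref{lc}), and also
Eq.~(\ref{ld}) for $|\theta|\ge\delta$.

Now let $|\theta|\le\delta$, with $\delta$ small. Take first $m=1$ and
$s=s_0=-\psi'(\vartheta)$. The integral in Eq.~(\ref{master}) is then the
same as for $m=s=0$, and it is $O(n^{-1/2}/|\vartheta|)$. Since
$K_{n+1}-K_n$ vanishes at zero,
\[
\ln B=\int_0^\vartheta\left[K_{n+1}'(x)-K_n'(x)-\psi'(\vartheta)\right]dx
=\vartheta\,[O(\delta)+o(1)]\ .
\]
Hence $H_j^\pm(n+1,t+s_0)-H_j^\pm(P)=w_j(P)\,[O(\delta)+o(1)]$. This holds
also for $\vartheta=0$, where $B=1$. For general $m$ and $s$, integrate
$\partial_tH_j^\pm=w_j$ from $t+ms_0$ to $t+s$ and use Eq.~(\ref{lb}). The
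left side of Eq.~(\ref{ld}) becomes
$w_j(P)\,[s+m\psi'(0)+O(\delta)+o(1)]$. As $\delta$ is arbitrary,
Eq.~(\ref{ld}) follows. \epf

Fix $\eta>0$ with $J=[\theta_--\eta,\theta_++\eta]\subset\Theta$. A site is
{\it inner} at $P$ if its index exists and lies in $J$. There are $O(n)$
inner sites. The others are {\it outer}, and they lie on the right or on the
left of the inner ones.

\begin{lemma}\label{lem:out}
There is $c>0$ such that, for large $n$ and every $P'=(n',t')$ with
$|n'-n|+|t'-t|\le cn$,
\begin{equation}
\sum_{j\ {\rm outer\ at}\ P}\left[w_j(P')+|H_j^\pm(P')|\right]\le
e^{-cn}\,u(P')\ ,
\end{equation}
with the sign $+$ for the sites on the right and $-$ for those on the left.
\end{lemma}

\pf For small $c$, a site that is outer at $P$ is outer at $P'$ with
$\eta/2$ in place of $\eta$. So it suffices to treat $P'=P$. Let $j_0$ be an
integer nearest to $t+n\psi'(\theta_+)$, and let
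$y_1=t+n\psi'(\theta_++\eta)-1$. The sum of $g_j(y)+G_j^+(y)$ over the outer
sites on the right vanishes for $y\le y_1$. By Eq.~(\ref{adm}) it is
therefore at most $Cg(j_0)\,e^{\theta_+(y-j_0)+\eta(y-y_1)}$ for all $y$.
Take the mean at $y=t+X_n$ and divide by $w_{j_0}(P)\le u(P)$. By
Eq.~(\ref{la}) the ratio is at most
\[
\exp\Big\{n\left[\psi(\theta_++\eta)-\psi(\theta_+)
-\eta\,\psi'(\theta_++\eta)+o(1)\right]\Big\}\ .
\]
This is exponentially small, because $\psi$ is strictly convex. The left
side is treated in the same way, using
$g(y)\le g(j_0)e^{\theta_-(y-j_0)}$ for $y\le j_0$, with $j_0$ nearest to
$t+n\psi'(\theta_-)$. \epf

\subsection{The spectrum of indices}

For large $n$ define the {\it spectrum} $\pi_P$ as the probability measure
on $J$ proportional to $\sum_{j\ {\rm inner}}w_j(P)\,\delta_{\theta_j(P)}$.

We also need to separate the sites of small index. Given two cuts
$j_-<j_+$, put
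\begin{equation}
U_0=U-\sum_{j>j_+}H_j^+-\sum_{j<j_-}H_j^-\ ,\qquad
u_0=\sum_{j_-\le j\le j_+}w_j\ .\label{cut}
\end{equation}
Then $U_0(P)=\langle L_0(t+X_n)\rangle$, where
$L_0=L-\sum_{j>j_+}G_j^+-\sum_{j<j_-}G_j^-$. The derivative of $L_0$ is
$\sum_{j_-\le j\le j_+}g_j$. It follows that
\begin{equation}
U_0={\rm const}+\sum_{j_-\le j\le j_+}H_j^+\ ,\qquad
L(j_--1)\le U_0\le L(j_++1)\ ,\label{U0}
\end{equation}
where the constant depends on $\Lambda$ and the cuts, but not on $P$.

\begin{lemma}\label{lem:mix}
Consider a sequence of pairs $(\Lambda,P)$ with $n\to\infty$ and
$\pi_P\to\pi$ weakly. Then $\pi$ is carried by $[\theta_-,\theta_+]$ and,
locally uniformly in $s$,
\begin{eqnarray}
&&\frac{u(n+m,t+s)}{u(P)}\to\int e^{\theta s+m\psi(\theta)}\,d\pi\ ,
\label{ma}\\
&&\frac{U(n+m,t+s)-U(P)}{u(P)}\to
\int\frac{e^{\theta s+m\psi(\theta)}-1}{\theta}\,d\pi\ .\label{mb}
\end{eqnarray}
In particular $\Lambda_P\to\Lambda^\pi$. Suppose moreover that $\pi$ has no
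mass in $0<|\theta|\le2\delta$ for a small $\delta>0$, and take cuts
$j_\pm=t+n\psi'(\pm\delta)+o(n)$. Then
\begin{equation}
\frac{u_0(P)}{u(P)}\to\pi(\{0\})\ ,\qquad
\frac{U(P)-U_0(P)}{u(P)}\to\sigma\equiv\int_{\theta\ne0}\frac{d\pi}{\theta}\ .
\label{mc}
\end{equation}
\end{lemma}

\pf Lemma~\ref{lem:out} holds with $\eta$ arbitrarily small, which gives the
support of $\pi$. Expand each quantity over the sites by means of
Eqs.~(\ref{cut}) and (\ref{U0}). For Eq.~(\ref{mb}) any cuts among the inner
sites will do. The outer sites are negligible by Lemma~\ref{lem:out}.
Summing Eqs.~(\ref{lb}), (\ref{ld}) and (\ref{lc}) over the relevant inner
sites gives Eqs.~(\ref{ma}), (\ref{mb}) and (\ref{mc}), respectively. \epf

Apply the lemma at $P=P_n$, along a subsequence on which
$\pi_{P_n}\to\pi$. The right side of Eq.~(\ref{mb}) with $m=1$ is strictly
increasing in $s$. Its integrand vanishes at $s=-\psi(\theta)/\theta$, so
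the integral has a unique zero $s_\pi$, bounded independently of $\pi$.
Since $U(P_n)=0$, we obtain
\begin{equation}
t_{n+1}-t_n\to s_\pi\ .\label{step}
\end{equation}
By compactness, the whole sequence $t_{n+1}-t_n$ is bounded.

\sect{Emergence of the two-parameter family}\label{sec:main}

Lemma~\ref{lem:mix} puts no restriction on the mixture $\pi$. We now show
that a mixture can occur twice, at well separated sizes within a window of
width $o(n)$, only if it has a very special form.

\begin{lemma}\label{lem:rec}
Consider a sequence of triples $(\Lambda,P,P')$, with $P=(n,t)$ and
$P'=(n',t')$, such that
\begin{equation}
k\equiv n'-n\to\infty\ ,\qquad D\equiv k+|t'-t|=o(n)\ ,\qquad
\pi_P\to\pi\ ,\qquad\pi_{P'}\to\pi\ .
\end{equation}
{\rm(a)} The support of $\pi$ has at most two points. If it has two, $a$ and
$b$, then
\begin{equation}
\frac{t'-t}{k}\to-v\ ,\qquad\frac1k\ln\frac{u(P')}{u(P)}\to\rho\ ,
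\end{equation}
where
\begin{equation}
v=\frac{\psi(a)-\psi(b)}{a-b}\ ,\qquad\rho=\psi(a)-va=\psi(b)-vb\ .
\label{chord}
\end{equation}
{\rm(b)} If in addition $U(P)=U(P')=0$, then $\Lambda^\pi\in\cK$.
\end{lemma}

\pf (a) Pass to a subsequence on which
$(k,t'-t)/D\to(\nu,\tau)\ne(0,0)$. Join $P$ to $P'$ by at most $D+1$ steps
$(m,s)$ with $|s|\le1$. Since $D=o(n)$, the index of a site that is inner at
$P$ changes along this path by $o(1)$, uniformly. Multiplying the estimates
(\ref{lb}) we find
\[
\ln\frac{w_j(P')}{w_j(P)}
=D\left[\tau\,\theta_j(P)+\nu\,\psi(\theta_j(P))+o(1)\right]\ .
\]
Let $\theta$ be in the support of $\pi$ and let $\epsilon>0$ be small. The
sites with $|\theta_j(P)-\theta|<\epsilon$ carry a fraction of $u$ that is
bounded away from zero, both at $P$ and at $P'$. Summing over these sites
and then letting $\epsilon\to0$, we get
\[
\frac1D\ln\frac{u(P')}{u(P)}\to\tau\theta+\nu\psi(\theta)\ .
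\]
The left side does not involve $\theta$, so $\tau\theta+\nu\psi(\theta)$ is
constant on the support. If $\nu=0$ the support is one point. If $\nu>0$,
strict convexity allows at most two points, and two points force
$\tau/\nu=-v$. The subsequence was arbitrary, so (a) follows.

(b) A point mass gives a Tsallis logarithm, which is in $\cK$. So let $\pi$
have exactly two atoms $a$ and $b$. Take $\delta>0$ small and use the cuts
$j_\pm=t+n\psi'(\pm\delta)$ both at $P$ and at $P'$. Since $U$ vanishes at
these two points, Eq.~(\ref{mc}) gives
\begin{equation}
\frac{u_0}{u}\to\pi(\{0\})\ ,\qquad\frac{U_0}{u}\to-\sigma
\qquad\mbox{at $P$ and at $P'$}\ .\label{ends}
\end{equation}
Consider the straight path $Q_i=(n+i,\,t+i(t'-t)/k)$, $0\le i\le k$. Along
it, the sites between the cuts have index at most $\delta+o(1)$ in modulus.
Far enough in the sequence, Eqs.~(\ref{lb}), (\ref{ld}) and (\ref{U0}) give
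\begin{equation}
u_0(Q_{i+1})=u_0(Q_i)\,e^{O(\delta)}\ ,\qquad
U_0(Q_{i+1})-U_0(Q_i)=u_0(Q_i)\,[\psi'(0)-v+O(\delta)]\ ,\label{slow}
\end{equation}
with constants independent of $\delta$. Write
$\Delta=|U_0(P')-U_0(P)|$, and let $u_{\max}$ and $u_{\min}$ be the larger
and the smaller of $u(P)$ and $u(P')$.

Suppose first that one atom is zero, say $b=0$. Then
$v=\psi(a)/a\ne\psi'(0)$. For small $\delta$ all the increments in
Eq.~(\ref{slow}) have the same sign, and so
\[
\Delta\ge c\sum_{i<k}u_0(Q_i)\ge
c\,\max\{u_0(P),u_0(P')\}\sum_{i=1}^ke^{-C\delta i}\ .
\]
Since $k\to\infty$, the lower limit of $\Delta/u_{\max}$ is at least
$c'\pi(\{0\})/\delta$, with $c'>0$ independent of $\delta$. By
Eq.~(\ref{ends}), its upper limit is at most $2|\sigma|$. For small $\delta$
this is a contradiction.

Hence $ab\ne0$. Then $\rho\ne0$, since otherwise the strictly convex
function $\psi(\theta)-v\theta$ would vanish at the three points $0,a,b$. By
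part (a), $u_{\min}/u_{\max}=e^{-k[|\rho|+o(1)]}\to0$. Thus
Eq.~(\ref{ends}) gives $\Delta/u_{\max}\to|\sigma|$. On the other hand,
Eq.~(\ref{slow}) and $u_0\le u$ give
\[
\Delta\le Ck\,e^{C\delta k}\,u_{\min}\ ,
\]
which is $o(u_{\max})$ when $C\delta<|\rho|$. Therefore
$\sigma=\pi(\{a\})/a+\pi(\{b\})/b=0$. The atoms have opposite signs, and
their weights are those of Eq.~(\ref{pab}). \epf

\begin{theorem}\label{th:main}
Let the environment satisfy {\rm(E1)} and {\rm(E2)}. For every
$\varepsilon>0$ there is $C$ such that, for all $\Lambda\in\cA$ and $N\ge2$,
\begin{equation}
\#\{n\le N:\ d(\Lambda_n,\cK)\ge\varepsilon\}\le C\ln N\ .
\end{equation}
\end{theorem}

\pf Call $n$ exceptional if $d(\Lambda_n,\cK)\ge\varepsilon$. It suffices to
bound the number of exceptional sizes in $[N,2N)$, uniformly in $N$ and
$\Lambda$, and to sum over dyadic intervals. Suppose that this number is
unbounded; then $N$ is unbounded too.

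To each exceptional $n\in[N,2N)$ attach the point
$(n/N,\,t_n/N,\,\pi_{P_n})$. By Eq.~(\ref{tn}) these points lie in a fixed
compact metric space, namely the product of $[1,2]\times[-2R,2R]$ with the
space of probability measures on $J$. Given an integer $l$, cover this space
by finitely many sets of diameter at most $1/l$. For suitable $\Lambda$ and
$N$, one of the sets contains more than $l$ of the points. Let $n$ and $n'$
be the smallest and the largest of the corresponding sizes, so that
$n'-n\ge l$.

Now let $l\to\infty$, and extract a subsequence on which $\pi_{P_n}$
converges to some $\pi$. The triples $(\Lambda,P_n,P_{n'})$ satisfy the
hypotheses of Lemma~\ref{lem:rec}(b), so $\Lambda^\pi\in\cK$. But
$\Lambda_n\to\Lambda^\pi$ by Lemma~\ref{lem:mix}, whereas
$d(\Lambda_n,\cK)\ge\varepsilon$. This is a contradiction. \epf

The same argument applies when the cell is prescribed and the zero of
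entropy is fixed by the subtraction in Eq.~(\ref{eff}).

\begin{theorem}\label{th:cells}
Let the environment satisfy {\rm(E1)} and {\rm(E2)}. For all
$\varepsilon,R>0$ there is $C$ such that, for every $\Lambda\in\cA$ and
$N\ge2$, all but at most $C\ln N$ sizes $n\le N$ have the following
properties.

{\rm(a)} $d(\Lambda_{(n,t)},\cT_2)<\varepsilon$, simultaneously for all
$|t|\le Rn$.

{\rm(b)} If the environment is discrete,
$d(\Lambda_{(n,0)},\cT)<\varepsilon$.
\end{theorem}

\pf For (a), choose for each exceptional $n$ one value of $t$ at which the
inequality fails. Repeat the preceding proof with this $t$ in place of
$t_n$, and use Lemma~\ref{lem:rec}(a). For (b), take $t=t'=0$ throughout.
Two atoms would require $v=0$, that is, $\psi(a)=\psi(b)$. But a discrete
environment has $X_n\le0$. Hence $\psi$ is nonincreasing and, being strictly
convex, strictly decreasing. So $\pi$ is a point mass. \epf

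In case (b), Eq.~(\ref{joint}) is the ordinary discrete entropy
$S_\Lambda(p\otimes\gamma_n)$. It involves $\Lambda$ only on $(0,1]$. A
logarithm that is admissible on this interval can be continued by $\ln x$
for $x>1$.

\sect{Domains of attraction}\label{sec:dom}

In Theorem~\ref{th:main} the parameters may drift with $n$. We now determine
when they settle.

\begin{theorem}\label{th:dom}
Let $\Lambda\in\cA$, and let the environment satisfy {\rm(E1)} and
{\rm(E2)}. The sequence $\Lambda_n$ converges if and only if the limits
\begin{equation}
a=\lim_{x\to\infty}\frac{\ln\Lambda(x)}{\ln x}\ ,\qquad
b=\lim_{x\to0^+}\frac{\ln|\Lambda(x)|}{\ln x}\label{ab}
\end{equation}
exist. In that case $\Lambda_n\to\lnkr$, with $\kappa=(a-b)/2$ and
$r=(a+b)/2$.
\end{theorem}

\pf Given $b\le0\le a$, define $v$ and $\rho$ by Eq.~(\ref{chord}). If
$a=b=0$, put $v=\psi'(0)$ and $\rho=0$. Let
$\chi(\theta)=\psi(\theta)-v\theta$, so that $\chi(a)=\chi(b)=\rho$ and
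$\chi(0)=0$. Whenever $t_n=-vn+o(n)$, an inner site of index $\theta$ at
$P_n$ satisfies, by Eq.~(\ref{la}),
\begin{equation}
j=n\chi'(\theta)+o(n)\ ,\qquad
\ln w_j(P_n)=\phi(j)-\theta j+n\chi(\theta)+o(n)\ .\label{wj}
\end{equation}

{\it Necessity.} If $\Lambda_n$ converges, its limit is in $\cK$ by
Theorem~\ref{th:main}. Call its exponents $a$ and $b$. By
Lemma~\ref{lem:mix}, $\pi_{P_n}\to\pi_{a,b}$. For this measure $s_\pi=-v$.
Equations (\ref{step}) and (\ref{ma}) then give $t_{n+1}-t_n\to-v$ and
$u(P_{n+1})/u(P_n)\to e^\rho$. Thus Eq.~(\ref{wj}) holds, and
$\ln u(P_n)=\rho n+o(n)$.

Take $\theta$ slightly larger than $a$, so that $\chi(\theta)>\rho$ and
$\chi'(\theta)>0$. Choose sites $j_n$ whose index tends to $\theta$. From
$w_{j_n}\le u$ we get $\phi(j_n)\le\theta j_n+o(n)$. Since
$j_n\sim n\chi'(\theta)$ and $\phi$ is Lipschitz, it follows that
$\limsup_{y\to\infty}\phi(y)/y\le\theta$, and hence that this upper limit is
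at most $a$. If $a=0$, this proves $\ln L(y)/y\to0$, because $L$ is
increasing.

If $a>0$, the measure $\pi_{a,b}$ has an atom at $a$. There are only $O(n)$
inner sites, so some sites $j_n$ with index tending to $a$ have
$\ln w_{j_n}=\rho n+o(n)$. Then $\phi(j_n)=aj_n+o(n)$, with
$j_n\sim n\chi'(a)$ and $\chi'(a)>0$. Hence $\phi(y)/y\to a$, and
$\ln L(y)/y\to a$. The limit $y\to-\infty$ is treated symmetrically.

{\it Sufficiency.} Assume Eq.~(\ref{ab}). Monotonicity and Eq.~(\ref{sand})
give $\theta_-\le b\le0\le a\le\theta_+$. By Eq.~(\ref{adm}) we have
$g(y)\le C|L(y)|$ for $|y|\ge1$, so
\begin{equation}
\phi(y)\le\max\{ay,by\}+o(|y|)\qquad(|y|\to\infty)\ .\label{phiup}
\end{equation}
If $a>0$, equality holds at $+\infty$. Indeed, the integral of $g$ over
$[(1-\epsilon)y,y]$ is $e^{ay+o(y)}$ for every small $\epsilon>0$, and
$\phi$ is Lipschitz. Likewise, equality holds at $-\infty$ if $b<0$.

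We first locate $t_n$. Let $U^+$ and $U^-$ be the means of the positive and
negative parts of $L(X_n-v'n)$, with $v'$ close to $v$. For $\theta>a$ the
positive part of $L(y)$ is at most $C_\theta e^{\theta y}$. The same holds
for the negative part when $\theta<b$. For such $\theta\in\Theta$, therefore,
\begin{equation}
\ln U^\pm\le n\,[\psi(\theta)-v'\theta+o(1)]\ .\label{Upm}
\end{equation}
Let $a>b$, so that $\psi'(b)<v'<\psi'(a)$. For $j$ nearest to
$n[\psi'(a)-v']$ we have $U^+\ge c\,L(j-1)\,w_j(n,-v'n)/g(j)$. Together with
Eqs.~(\ref{la}) and (\ref{Upm}), this gives
$n^{-1}\ln U^+\to\psi(a)-v'a$. In the same way
$n^{-1}\ln U^-\to\psi(b)-v'b$. The difference of the two rates is
$(a-b)(v-v')$, so $U(n,-v'n)$ eventually has the sign of $v-v'$.

The same conclusion holds if $a=b=0$. In this case $X_n/n\to v$ in
probability, by Chebyshev's inequality. For $v'<v$ it follows that $U^+$
stays away from zero, while $U^-\to0$ by Eq.~(\ref{Upm}) with a small
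$\theta<0$. The case $v'>v$ is symmetric. In all cases $t_n=-vn+o(n)$.

We next locate the spectrum. Equations (\ref{wj}) and (\ref{phiup}) give
\[
\frac1n\ln w_j(P_n)\le\max_{\theta'\in\{a,b\}}
\left[\chi(\theta)+(\theta'-\theta)\chi'(\theta)\right]+o(1)\ .
\]
By strict convexity the maximum is less than $\rho$ unless
$\theta\in\{a,b\}$. On the other hand $\ln u(P_n)\ge\rho n-o(n)$. To see
this, use Eq.~(\ref{wj}) for sites with index tending to $a$ if $a>0$, for
sites with index tending to $b$ if $b<0$, and for $j=0$ if $a=b=0$. Hence
every limit point $\pi$ of $\pi_{P_n}$ is carried by $\{a,b\}$. This settles
the case $a=b=0$.

It remains to find the weights. Take $\delta$ small and cuts
$j_\pm=n\chi'(\pm\delta)$. Along the subsequence that defines $\pi$,
Eq.~(\ref{mc}) gives $U_0(P_n)/u(P_n)\to-\sigma$. If $b<0<a$, then
Eq.~(\ref{U0}) gives
\[
\ln|U_0|\le n\left[\max\{a\chi'(0),\,b\chi'(0)\}+O(\delta)+o(1)\right]\ .
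\]
The maximum is less than $\rho$ by strict convexity. So $\sigma=0$ and
$\pi=\pi_{a,b}$.

If $b=0<a$, then $\chi'(0)<0$. Thus $j_++1<0$ for large $n$, and $U_0<0$
everywhere by Eq.~(\ref{U0}). For every $T>0$ this implies
$-U_0(P_n)\ge\int_0^Tu_0(n,t_n+s)\,ds$. Divide by $u(P_n)$ and use
Eq.~(\ref{lb}) to obtain $\sigma\ge T\pi(\{0\})$. Therefore
$\pi(\{0\})=0$ and $\pi=\delta_a=\pi_{a,0}$. The case $b<0=a$ is symmetric.
Lemma~\ref{lem:mix} now gives $\Lambda_n\to\lnkr$. \epf

\sect{Examples}\label{sec:ex}

\subsection{Convergent logarithms}

Let the support of $\pi$ have end points $\theta_1\le\theta_2$. By
Theorem~\ref{th:dom}, the mixture $\Lambda^\pi$ is attracted to the
logarithm (\ref{log}) with $a=\max\{\theta_2,0\}$ and
$b=\min\{\theta_1,0\}$. All information about the weights is lost.

Condition (\ref{ab}) is weaker than regular variation. Take
\begin{equation}
x\,\Lambda'(x)=\cosh(\kappa\ln x)\,[1+\epsilon\sin(\ln x)]\ ,
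\end{equation}
with $0<\kappa<\min\{\theta_+,|\theta_-|\}$ and $\epsilon\ne0$ small. For
generic $z$, the ratio $\Lambda(zx)/\Lambda(x)$ has no limit as $x\to0$, so
the scaling limit assumed in Ref.~\cite{HT} does not exist. Nevertheless
$\Lambda_n$ converges to the Kaniadakis logarithm
$(x^\kappa-x^{-\kappa})/(2\kappa)$.

\subsection{A logarithm with many exceptional sizes}

Exceptional sizes do occur. They are the counterpart of the shock mergers of
Ref.~\cite{GS}.

\begin{theorem}\label{th:sharp}
For every environment that satisfies {\rm(E1)} and {\rm(E2)}, there are
$\Lambda\in\cA$ and $\varepsilon,c>0$ such that, for all large $N$,
\begin{equation}
\#\{n\le N:\ d(\Lambda_n,\cK)\ge\varepsilon\}\ge c\ln N\ .
\end{equation}
\end{theorem}

\pf Put $a_2=\theta_+$. Since $\psi'(a_2)>\psi(a_2)/a_2$, we can choose
$0<a_1<a_2$ with $\psi'(a_1)>\psi(a_2)/a_2$. Let $\phi(0)=0$, let
$\phi'=a_2$ on the intervals $(4^k,2\cdot4^k)$ with $k\ge1$, and let
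$\phi'=a_1$ elsewhere.

Every $\Lambda_n$ satisfies Eq.~(\ref{adm}) with $a_1,a_2$ in place of
$\theta_-,\theta_+$. Hence all limit points of $\pi_{P_n}$ are carried by
$[a_1,a_2]$. Equation (\ref{tn}) holds with the same replacement. By the
choice of $a_1$, there are then $0<c_1<c_2$ such that the sites in
$[c_1n,c_2n]$ carry a fraction $1-o(1)$ of $u(P_n)$.

Let $Z=4^k$ be large, and let $q_n$ be the fraction of $u(P_n)$ carried by
the sites $j>Z$. We have $q_n<1/2$ at $n=\lfloor Z/c_2\rfloor$ and
$q_n\ge1/2$ at $n=\lfloor Z/c_1\rfloor+1$. Let $n_k$ be the first size in
this range with $q_n\ge1/2$. The steps $t_n-t_{n-1}$ are bounded. So
Eq.~(\ref{lb}) and Lemma~\ref{lem:out} give
$1-q_{n_k}\ge c\,(1-q_{n_k-1})-o(1)\ge c/2-o(1)$. Thus at $n=n_k$ each side
of $Z$ carries a fraction of $u$ bounded away from zero.

Suppose that, along a subsequence of the $n_k$, the spectrum tends to a
point mass $\delta_\theta$. Then the index of $Z$ tends to $\theta$. Some
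site $j=Z+o(n)$ has $\ln w_j=\ln u+o(n)$, and so by Eq.~(\ref{la})
$\ln w_Z=\ln u+o(n)$. For small fixed $x$ and $j$ nearest to $Z+xn$,
Eq.~(\ref{la}) gives
\[
\ln w_j-\ln w_Z=n\left[\max\{a_1x,a_2x\}-\theta x+O(x^2)+o(1)\right]\ .
\]
Since $a_1<a_2$, the bracket has a positive lower limit for one sign of $x$.
This contradicts $w_j\le u$.

The only measures (\ref{pab}) carried by $[a_1,a_2]$ are point masses. Hence
no limit point of $\Lambda_{n_k}$ is in $\cK$, and by compactness
$\liminf_kd(\Lambda_{n_k},\cK)>0$. Finally, $n_k/4^k$ lies between two
positive constants, so at least $c\ln N$ distinct $n_k$ are below $N$. \epf

\subsection{Role of the hypotheses}

Condition (E2) cannot be dropped. For identical independent two-level units
with unequal probabilities, $X_n$ is confined to a progression of some fixed
step $h$. If $g(y)=1+\epsilon\sin(2\pi y/h)$ with $\epsilon\ne0$ small, then
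$u(n,\cdot)$ is a translate of $g$. So $\Lambda_n$ stays away from $\cT_2$,
whose members have convex $g$.

The trace form is also essential. Every positive combination of R\'enyi
entropies is additive, so an independent environment changes it only by a
constant.

\sect{Entropies and distributions}\label{sec:ent}

Assume $\theta_->-1$. The logarithm (\ref{log}) solves Eq.~(\ref{kls}) with
\cite{KLS}
\begin{equation}
\alpha=\left(\frac{1+b}{1+a}\right)^{1/(a-b)}\ ,\qquad
\lambda=(1+a)\,\alpha^a\ ,\label{al}
\end{equation}
and with $\alpha=1/e$, $\lambda=1$ at $a=b=0$. Its canonical distribution is
\begin{equation}
p_i=\alpha\,\exp_{\{\kappa,r\}}\left(-\frac{\beta E_i+\beta'}{\lambda}\right)\ .
\label{dist}
\end{equation}
Here $\beta$ and $\beta'$ are Lagrange multipliers, and
$\exp_{\{\kappa,r\}}$ is the inverse of $\lnkr$, taken to be zero below the
range of the latter. Theorem~\ref{th:main} carries this structure over to an
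arbitrary admissible entropy.

\begin{corollary}
Assume $\theta_->-1$, {\rm(E1)} and {\rm(E2)}. Fix $\varepsilon>0$, a
compact interval $I\subset(0,\infty)$, finitely many levels $E_i$, and a
mean energy strictly between their extremes. There is $C$ such that, for
every $\Lambda\in\cA$ and $N\ge2$, all but at most $C\ln N$ sizes $n\le N$
admit a logarithm $\lnkr\in\cK$ with the following properties.

{\rm(a)} $\Lambda_n$ satisfies Eq.~(\ref{kls}) on $I$, with the constants
(\ref{al}), up to an error less than $\varepsilon$.

{\rm(b)} The entropies of $\Lambda_n$ and $\lnkr$ differ by less than
$\varepsilon$ on all distributions over the given levels.

{\rm(c)} The distribution $p$ that maximizes the total entropy
(\ref{joint}) at the given mean energy, with $t=t_n$ and $\gamma_n$ held
fixed, is within $\varepsilon$ in the norm $\|\cdot\|_1$ of the distribution
(\ref{dist}) with that mean energy.
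\end{corollary}

\pf The constants (\ref{al}) range over a compact subset of $(0,\infty)$,
and $d$ controls $\Lambda$ and $\Lambda'$ on compact sets. So (a) follows
from Theorem~\ref{th:main}. By Eq.~(\ref{sand}), $x\Lambda(x)\to0$ as
$x\to0$, uniformly on $\cA$. Hence $\Lambda\mapsto S_\Lambda$ is continuous
for uniform convergence on the simplex. Moreover $x^2\Lambda'$ is strictly
increasing, so $S_\Lambda$ is strictly concave. Its maximizer on the compact
convex constraint set is therefore unique and depends continuously on
$\Lambda$. Both maps are uniformly continuous on the compact set $\cA$, and
Theorem~\ref{th:main} gives (b) and (c). \epf

Finally, an exact solution of Eq.~(\ref{kls}) in $\cA$ has
$\Lambda_n=\Lambda$ for a bath of oscillators, by iteration of
Eq.~(\ref{hardy}). So it belongs to $\cK$. Within $\cA$, nothing is lost by
discarding the oscillatory solutions as in Ref.~\cite{KLS}. This special
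case can also be read off Ref.~\cite{Deny}.

\sect{Conclusions}\label{sec:concl}

The differential-functional equation (\ref{kls}) expresses invariance of a
trace-form entropy under the addition of a thermal oscillator. We have shown
that its solutions attract every logarithm of the class $\cA$, in any
environment that satisfies (E1) and (E2), apart from $O(\ln N)$ exceptional
sizes up to $N$. This order is optimal. When the effective logarithm
converges, $r+|\kappa|$ and $r-|\kappa|$ are the growth exponents of the
initial logarithm at infinity and at zero, and no other detail survives.

The proof also explains why there are two parameters. Different indices can
coexist over many sizes only if their contributions grow at the same rate.
This places them on the intersection of a straight line with the graph of
$\psi$. For a thermal environment the graph is strictly convex because the
specific heat is positive, so at most two indices coexist. The vanishing of
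the entropy on ordered states then fixes their weights.

The normalization matters. The interior of the two-parameter region is
reached when the cell is chosen to fix the zero of entropy, whereas a
discrete environment with unit cell leads to the Tsallis edges. Our
constants come from compactness and are not explicit. We have not treated
correlations between system and environment, or environments with a phase
transition in the relevant range of temperatures.

\end{document}
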